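# Asymptotic Security by Incident Handlers That Do Not Know the Attacker's Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-based incident handler computes its belief in the presence of an attacker from a hypothesis about the attacker's strategy. Existing guarantees of asymptotic security require this hypothesis to be correct. This study removes that requirement. The plant may be any causal stochastic system with finite signal alphabets, and the attacker may randomize and hold private information. We assume that the nominal behavior is known and that monitoring is passive until an alarm. For any countable family of Borel damage functions, there is one hypothesis under which the belief converges almost surely against every attacker, and the worst-case expected undetected damage equals that of a handler who is told the true strategy. For a partially monitored finite Markov decision process with an irreducible nominal chain, an undetected attacker then does no more long-run average damage than the best stationary perfectly stealthy attack. The main theorem extends to fully observed processes on continuous spaces under an absolute continuity condition. It can fail if the benign strategy is unknown. The general proof is non-constructive.

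## I. INTRODUCTION

An incident handler watches a control system and decides whether to react to a possible intrusion. Noise can mislead any handler for a while. For risk assessment, the important question is whether an attacker can mislead it forever.

Sasahara and Sandberg [1], [2] posed this question for Bayesian handlers. They proved that the handler's belief converges, and that a pure-strategy attacker who avoids detection must eventually act benignly when actions are distinguishable. Their belief, however, is computed from the strategy that the attacker actually uses. This is natural in an equilibrium analysis, but a deployed handler has to fix its update rule first, and the attacker may then respond to that rule. As Sec. II-A shows, both conclusions can then fail, even in the numerical example of [1].

This study asks how much security is provided by knowledge of the model alone. We call the strategy inserted into Bayes' rule the handler's *hypothesis*, and we call the handler *informed* if its hypothesis is always the true strategy. Our main result is that a single public hypothesis is as good as being informed, in the worst case over randomized attackers. It assumes finite signal alphabets, known nominal behavior, and passive monitoring. It needs no Markov property, ergodicity, identifiability, or knowledge of the attacker's utility.

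The argument has two parts. First, a fixed-point argument transfers belief convergence, together with any lower semicontinuous risk bound, from the informed handler to a fixed hypothesis. This part allows reactions in closed loop. Permanent deception depends on the infinite future and is not semicontinuous, so a second step is needed. We show that the informed handlers' detection events, one for each attack strategy, can be replaced by one event of nominal probability zero. We then choose a feasible hypothesis whose belief tends to one on that event.

Limits of stealthy attacks have been studied for linear systems [3] and Markov decision processes [4], [5]. The recent work [5] lists sequential supervisors and supervisors who do not know the attack policy as extensions to be explored. In statistics, misspecified posteriors are known to oscillate in some cases [6], and least favorable hypotheses are classical for special families [7]. Our first step follows the idea of Levin's neutral measure [8] and Sandroni's theorem on forecast tests [9], an idea that does not extend to arbitrary infinite-horizon tests [10]. Our second step uses a quantitative form of Mokobodzki's separation theorem [12, Chap. XI], proved by his capacity method. A version for compact signal sets in Gaussian noise is [11, Theorem 3.2]. Those separation results give a test of the entire infinite record. What is new here, to our knowledge, is that the informed worst-case value is attained exactly by Bayes' rule with one feasible attack hypothesis, whose belief converges against all attackers.

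Sec. II describes the model. Sec. III states the results. Sec. IV gives an explicit handler and shows which restrictions cannot be removed. Sec. V concludes.

### Notation

We write $x_{1:k}=(x_1,\dots,x_k)$, and $\mathbf 1$ denotes an indicator. Sequence spaces carry the product topology, and spaces of measures carry the weak topology. Absolute continuity is denoted by $\ll$. Appendix I states the main cited tools, and Appendix II gives the proofs.

## II. MODELING USING ATTACK HYPOTHESES

### A. Motivating Example

Consider the numerical example of [1]. The state is normal ($x_{\rm n}$) or abnormal ($x_{\rm a}$), and both parties observe it. The probability that the next state is abnormal is as follows.

| current state | benign action $a_{\rm b}$ | malicious action $a_{\rm m}$ |
|---|---|---|
| $x_{\rm n}$ | 0.1 | 0.2 |
| $x_{\rm a}$ | 0.2 | 0.3 |

The benign controller always uses $a_{\rm b}$. Suppose the handler hypothesizes that an attacker always uses $a_{\rm m}$.

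Let the true attacker use $a_{\rm m}$ independently with probability $0.4$. The conditional mean increment of the handler's log-odds is then below $-0.004$ in both states. Hence the belief in an attack tends to zero, although 40% of the actions are malicious. Another attacker can make the same belief oscillate forever (Proposition 1). A correct plant model is therefore not enough unless the hypothesis is chosen well.

### B. System Description

Let $\mathcal A,\mathcal R,\mathcal X$ be finite sets. At step $k\ge1$, the *sender* chooses an action $a_k\in\mathcal A$ and the *receiver* chooses a reaction $r_k\in\mathcal R$. The plant then produces $x_k\in\mathcal X$ with probability
$$p_k(x_k\mid x_{1:k-1},a_{1:k},r_{1:k}).$$
These kernels are arbitrary, so the plant may have nonlinear dynamics and a continuous internal state. The receiver observes $y_k=y(x_k)$ and the sender observes $z_k=z(x_k)$, for given maps $y$ and $z$. The model of [1] is the Markov case with $y_k=z_k=x_k$.

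A *play* is a point of $\Omega=(\mathcal A\times\mathcal R\times\mathcal X)^{\mathbb N}$. The receiver's *record* up to step $k$ is $o_k=(r_{1:k},y_{1:k})$. The infinite record is denoted by $o\in\mathcal O$.

A sender's strategy draws $a_k$ from a distribution depending on $(a_{1:k-1},z_{1:k-1})$. We represent it by the products $s(a_{1:k}\|z_{1:k-1})$ of its first $k$ action probabilities. These are exactly the nonnegative families satisfying
$$\sum_{a_k}s(a_{1:k}\|z_{1:k-1})=s(a_{1:k-1}\|z_{1:k-2}),$$
where the right-hand side is one for $k=1$. They form a compact convex set $\mathcal S$. A convex combination corresponds to a secret initial lottery over strategies.

The sender's type is $\theta\in\{{\rm b},{\rm m}\}$, benign or malicious. Type $\theta$ uses a strategy in a nonempty closed convex set $\mathcal S_\theta\subset\mathcal S$. The choice $\mathcal S_{\rm m}=\mathcal S$ leaves the attacker unrestricted. A *profile* is a pair $s=(s_{\rm b},s_{\rm m})\in\mathcal S_{\rm b}\times\mathcal S_{\rm m}$.

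### C. Incident Handler Setup

The likelihood of a record under $s_\theta$ is
$$q^{s_\theta}(o_k)=\sum s_\theta(a_{1:k}\|z_{1:k-1})\prod_{j=1}^kp_j(x_j\mid x_{1:j-1},a_{1:j},r_{1:j}),$$
where the sum is over all $a_{1:k}$ and all $x_{1:k}$ compatible with $y_{1:k}$.

Fix an initial belief $\pi_0\in(0,1)$. The handler selects a profile $\hat s$, its *hypothesis*, and computes the belief
$$\pi_k^{\hat s}=\frac{\pi_0q^{\hat s_{\rm m}}(o_k)}{\pi_0q^{\hat s_{\rm m}}(o_k)+(1-\pi_0)q^{\hat s_{\rm b}}(o_k)},\tag{1}$$
with $0/0:=1$. We put $\pi_\infty^{\hat s}=\limsup_k\pi_k^{\hat s}$. The beliefs on the two types are $\pi_k({\rm m})=\pi_k$ and $\pi_k({\rm b})=1-\pi_k$.

Reactions are drawn from a given rule $\rho_k(r_k\mid o_{k-1},\pi_{0:k-1})$, which is continuous in the beliefs. Let $\mathbb E^{\hat s}_{s_\theta}$ denote expectation when the handler uses $\hat s$ and the sender uses $s_\theta$. The law of the play is affine in $s_\theta$. The reaction probabilities depend only on the record, so (1) is the true posterior when $\hat s=s$.

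## III. ANALYSIS

We first treat convergence of the belief and then the damage that remains undetected forever.

### A. Belief's Behavior under a Fixed Hypothesis

A *loss* is a pair of lower semicontinuous functions $\ell_{\rm b},\ell_{\rm m}$ of the play and the belief sequence, with values in $[0,\infty]$. An example is the damage accumulated before the belief reaches a threshold $\bar\pi$,
$$\sum_kc_k(a_{1:k},r_{1:k},x_{1:k})\,\mathbf 1\Big\{\max_{j<k}\pi_j<\bar\pi\Big\},\qquad c_k\ge0.$$
Define
$$J(\hat s,s)=\mathbb E^{\hat s}_{s_{\rm b}}[\ell_{\rm b}]+\mathbb E^{\hat s}_{s_{\rm m}}[\ell_{\rm m}],\qquad J^*=\sup_sJ(s,s).$$
Thus $J^*$ is the worst-case risk of the informed handler.

**Lemma 1.** For every loss with $J^*<\infty$ and every $\delta\in(0,1)$, some hypothesis satisfies $\sup_sJ(\hat s,s)\le J^*/(1-\delta)$.

Oscillation of the belief can itself be charged as a loss. This gives the following theorem.

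**Theorem 1.** For every loss with $J^*<\infty$ and every $\epsilon>0$, there is a hypothesis $\hat s$ with the following properties.

1. $J(\hat s,s)\le J^*+\epsilon$ for every profile $s$.
2. For each type $\theta$ and every $s_\theta\in\mathcal S_\theta$, the belief $\pi_k^{\hat s}(\theta)$ converges almost surely to a positive limit.

The second property is the counterpart of Theorem 1 and Assumption 2 of [1]. Here the handler knows neither type's strategy.

### B. Definition of Undetected Damage

For the rest of this section we make the following assumption.

**Assumption 1.** The benign strategy is known, that is, $\mathcal S_{\rm b}$ is a singleton. Monitoring is passive, that is, the reaction rule does not depend on the beliefs.

Passive monitoring allows output feedback and secret random probing. It also describes a threshold handler up to its first alarm.

We now write $s$ and $\hat s$ for the malicious components alone. Let $P_s$ and $\mathbb E_s$ be the law of the play and its expectation, and let $Q_s$ be the law of the record. The benign law of the record is $Q_0$. A *null set* is a Borel set $G\subset\mathcal O$ with $Q_0(G)=0$. It represents a detector that may inspect the entire record and almost surely raises no false alarm.

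**Definition 1 (Undetected Damage).** A *damage function* is a Borel map $D:\Omega\to[0,\infty]$. Its *informed value* is
$$V(D)=\sup_{s\in\mathcal S_{\rm m}}\mathbb E_s\big[D\,\mathbf 1\{\pi^s_\infty<1\}\big].$$

For example, $D$ may be a total cost, a long-run average cost, or the indicator that the number of attacks exceeds a given curve infinitely often. It may depend on actions and signals that the handler never sees.

**Lemma 2.** Let Assumption 1 hold. For every $s$, the set $\{\pi^s_\infty=1\}$ is null, and every null set $G$ satisfies $Q_s(G\cap\{\pi^s_\infty<1\})=0$. Consequently,
$$\sup_s\mathbb E_s[D\,\mathbf 1\{o\notin G\}]\ge V(D).\tag{2}$$

Thus no detector without false alarms, Bayesian or otherwise, improves on $V(D)$.

### C. Asymptotic Security

The informed handler uses a different null set for each of uncountably many strategies, and their union need not be null. Nevertheless, one null set suffices.

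**Lemma 3.** Let Assumption 1 hold. For every damage function $D$, some null set $G$ attains equality in (2).

The next lemma shows that Bayes' rule can detect any null set.

**Lemma 4.** Let Assumption 1 hold and let $G$ be a null set. The hypothesis in Theorem 1 can be chosen so that, for every $s\in\mathcal S_{\rm m}$, we have $\pi_k^{\hat s}\to1$ on $G$, $Q_s$-almost surely.

Together they yield the main result.

**Theorem 2.** Let Assumption 1 hold, and let $D_1,D_2,\dots$ be damage functions. There is one hypothesis $\hat s\in\mathcal S_{\rm m}$ with the following properties.

1. Under the benign sender, $\pi_k^{\hat s}$ converges almost surely to a limit below one.
2. Under every $s\in\mathcal S_{\rm m}$, it converges almost surely to a positive limit.
3. For every $i$,
$$\sup_s\mathbb E_s\big[D_i\mathbf 1\{\pi_\infty^{\hat s}<1\}\big]=\sup_s\mathbb E_s\big[D_i\mathbf 1\{\pi_\infty^{s}<1\}\big].\tag{3}$$

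Taking $D=\mathbf 1_H$ gives a dichotomy for every Borel incident $H\subset\Omega$. Either some randomized attacker causes $H$ undetected with positive probability even after announcing her strategy, or one fixed handler detects $H$ almost surely against all attackers. The hypothesis may be published, because the theorem covers strategies chosen in response to it.

Detection also leads to a reaction in finite time. On $\{\pi^{\hat s}_\infty=1\}$, the belief crosses every threshold $\bar\pi<1$. By Ville's inequality, the benign sender causes such a crossing with probability at most $\pi_0(1-\bar\pi)/((1-\pi_0)\bar\pi)$.

### D. Partially Monitored Markov Decision Processes

We next identify the long-run damage that can stay undetected. Let the plant have transition probabilities $p(x_k\mid x_{k-1},a_k)$, a known initial state, and a constant reaction. The sender sees the state, whereas the handler sees only $y(x_k)$. Sensor noise is included by making the reading a component of the state. Let $\mathcal S_{\rm m}=\mathcal S$, and let $d(x,a)$ be a real stage damage.

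**Assumption 2.** The benign strategy is a stationary state feedback, possibly randomized, whose transition matrix $p_0$ is irreducible.

Let $\bar Q_0$ be the output law of the stationary nominal chain. A *stationary perfectly stealthy attack* is a shift-invariant law $\lambda$ of $(a_k,x_k)_{k\ge1}$ whose output law is $\bar Q_0$ and which satisfies
$$\lambda(x_{k+1}\mid a_{1:k+1},x_{1:k})=p(x_{k+1}\mid x_k,a_{k+1}),\qquad k\ge1.\tag{4}$$
These laws form a nonempty compact set $\Lambda$. Put
$$g^*=\max_{\lambda\in\Lambda}\mathbb E_\lambda[d(x_1,a_2)].$$

**Theorem 3.** Let Assumptions 1 and 2 hold. There is a hypothesis with properties 1 and 2 of Theorem 2 such that, against every attacker, almost surely
$$\pi^{\hat s}_k\to1\quad\text{or}\quad\limsup_{k\to\infty}\frac1k\sum_{j=1}^kd(x_{j-1},a_j)\le g^*.$$
If all entries of $p_0$ are positive, some attacker with $Q_s\ll Q_0$ has long-run average damage $g^*$ almost surely.

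For positive $p_0$, an attacker can therefore exceed the nominal average damage while evading every such handler exactly when a stationary perfectly stealthy attack exceeds it.

If the state is fully monitored, then
$$g^*=\sum_x\mu(x)\max\Big\{\sum_a\alpha(a)d(x,a):\ \sum_a\alpha(a)p(\cdot\mid x,a)=p_0(\cdot\mid x)\Big\},$$
where $\mu$ is the stationary distribution and $\alpha$ ranges over action distributions. Such stationary covert attacks are studied in [4].

### E. Continuous Signals

We now let the plays form a standard Borel space. The record is a Borel function of the play with values in $\mathcal O=\mathcal Y^{\mathbb N}$, where $\mathcal Y$ is standard Borel. The law $Q_0$ is known and monitoring is passive, as before.

**Assumption 3.** The attack laws $P_s$ form a nonempty Borel set of probability measures that is closed under mixtures $\int P_s\,m(ds)$. Moreover, $Q_s\ll Q_0$ on every finite horizon.

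The belief is computed from the finite-horizon densities $L_k^s$ of $Q_s$ with respect to $Q_0$. The first condition holds for the set of all strategies of a Borel Markov decision process [16]. The second holds, for example, for $x_k=f(x_{k-1},a_k)+v_k$ with independent nondegenerate Gaussian noise and unbounded attack inputs.

**Theorem 4.** Let Assumption 3 hold, and let $D_1,D_2,\dots$ be damage functions.

1. Some hypothesis satisfies $\sup_s\mathbb E_s[D_i\mathbf 1\{\sup_k\pi^{\hat s}_k<1\}]=V(D_i)$ for all $i$.
2. Suppose the plant is a Markov decision process whose state both parties observe, the benign strategy is a state feedback, and all attack strategies are admissible. Then this hypothesis can be chosen so that a version of its belief converges along every record.
3. Under Assumption 3 alone, it can happen that no hypothesis satisfying part 1 has an almost surely convergent belief against every attacker.

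The proof uses the optimality condition for log-optimal portfolios [13] and a method for retaining part of a martingale's running maximum [14]. Part 2 is analogous to Zahorski's construction of functions with prescribed infinite derivatives [15], with the added constraint that the martingale must come from an attack.

## IV. EXAMPLE AND DISCUSSION

### A. An Explicit Handler

Return to Sec. II-A. Choose $w_k\in(0,1]$ with $\sum_kw_k^2<\infty$. Let the hypothesis be that the attacker uses $a_{\rm m}$ at step $k$ independently with probability $w_k$. Its likelihood ratio is $L_k=\prod_{j\le k}(1+w_jh_j)$, where
$$h_j=\frac{p(x_j\mid x_{j-1},a_{\rm m})}{p(x_j\mid x_{j-1},a_{\rm b})}-1\in[-1/8,1].$$
Given the past and $a_j$, the mean of $h_j$ is $\chi(x_{j-1})\mathbf 1\{a_j=a_{\rm m}\}$, with $\chi(x_{\rm n})=1/9$ and $\chi(x_{\rm a})=1/16$. Under any true strategy, therefore,
$$\log L_k-\sum_{j\le k}w_j\chi(x_{j-1})\mathbf 1\{a_j=a_{\rm m}\}$$
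is an $L^2$-bounded martingale plus an absolutely convergent series. Hence, almost surely, the belief converges and
$$\pi_\infty^{\hat s}=1\iff\sum_kw_k\mathbf 1\{a_k=a_{\rm m}\}=\infty.\tag{5}$$
For $w_k=k^{-\gamma}$ with $\gamma>1/2$, Kronecker's lemma shows that an undetected attacker acts maliciously only $o(k^\gamma)$ times in $k$ steps.

This calculation works because every attack moves the expected evidence in the same direction. Theorem 2 needs no such monotonicity.

### B. Discussion: Limits of Model-based Protection

A good handler cannot also clear the benign sender completely.

**Proposition 1.** In the example of Sec. II-A, suppose the belief tends to zero almost surely under the benign sender, and to one almost surely under constant attack. Then some pure attack strategy gives $\liminf_k\pi_k=0$ and $\limsup_k\pi_k=1$ almost surely.

The countability in Theorem 2 cannot be dropped, and (3) cannot hold strategy by strategy.

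**Proposition 2.** In the same example, for every null set $G$ there is a deterministic schedule with infinitely many attacks whose record avoids $G$ almost surely. The indicator $D$ that this schedule is played satisfies $V(D)=0$.

In particular, the conclusion of [1] that undetected pure attacks eventually stop cannot hold for any fixed hypothesis. The guarantees that transfer are those valid against randomized attackers.

Finally, the two types play different roles.

**Proposition 3.** There are a memoryless plant with a constant reaction, a closed convex set $\mathcal S_{\rm b}$, and a Borel set $H\subset\mathcal O$ with the following properties. For every profile, the informed belief tends to one almost surely on $H$. For every fixed hypothesis, either $\sup_k\pi_k=1$ almost surely under some benign strategy, or some attacker surely produces $H$ with $\sup_k\pi_k<1$.

Thus Theorem 2 dispenses with knowledge of the attacker, but it cannot in general dispense with knowledge of nominal operation.

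## V. CONCLUSION

With finite alphabets, known nominal behavior, and passive monitoring, one fixed Bayesian handler has a convergent belief against every attacker and matches the informed handler's worst-case undetected damage. This holds for any prescribed countable family of damage functions. The proof gives no efficient algorithm for finding the hypothesis. Such an algorithm, and conditions for (3) under belief-dependent reactions, remain open.

## APPENDIX I. CITED RESULTS

**Fan's inequality [17].** Let $C$ be a nonempty compact convex subset of a Hausdorff topological vector space. If $\varphi:C\times C\to\mathbb R$ is lower semicontinuous in its first argument and concave in its second, then some $u\in C$ satisfies $\sup_v\varphi(u,v)\le\sup_v\varphi(v,v)$.

**Minimax theorem [18].** If a real function $F$ is continuous and affine in each argument on a product of convex sets, the second of which is compact, then $\inf_u\max_vF=\max_v\inf_uF$.

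**Choquet's theorem [19, Sec. 30].** Let $c$ be a finite, nonnegative, monotone function on all subsets of a compact metric space. Suppose it is continuous along increasing sequences, and $c(\mathcal K)=\inf\{c(\mathcal U):\mathcal U\supset\mathcal K\text{ open}\}$ for compact $\mathcal K$. Then every analytic set $\mathcal N$ satisfies $c(\mathcal N)=\sup\{c(\mathcal K):\mathcal K\subset\mathcal N\text{ compact}\}$.

**Jankov–von Neumann theorem [19, Sec. 18].** A Borel map between standard Borel spaces has a universally measurable right inverse on its range, which is analytic.

**Brézis–Browder principle [20].** Suppose every increasing sequence in a nonempty preordered set has an upper bound, and $\Psi$ is a bounded increasing real function on that set. Then there is an element $L$ such that $L\preceq L'$ implies $\Psi(L')=\Psi(L)$.

## APPENDIX II. PROOFS

When $\hat s=s$, we write $\Pr$ and $\mathbb E$ for the joint law of type and play, with prior $\pi_0$, and its expectation. Under this law, $\pi_k=\Pr(\theta={\rm m}\mid o_k)$ is a bounded martingale.

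### Proof of Lemma 1

For each finite record at which some profile makes the denominator of (1) positive, choose one such profile. Let $s^0$ be a countable convex combination of the chosen profiles with positive weights. The set
$$C=(1-\delta)(\mathcal S_{\rm b}\times\mathcal S_{\rm m})+\delta s^0$$
is a compact convex set of profiles. At each finite record, the denominator of (1) is either positive throughout $C$ or identically zero.

It follows that the belief sequence is jointly continuous in $(\hat s,\omega)\in C\times\Omega$. Since the reaction rule is continuous, the probability of each finite play is also continuous in $\hat s\in C$. Each $\ell_\theta$ is an increasing limit of bounded continuous functions. Hence $J(\cdot,s)$ is lower semicontinuous on $C$.

The function $J(\hat s,\cdot)$ is affine with values in $[0,\infty]$. Fan's inequality applied to $\min\{J,J^*+1\}$ gives $\hat s\in C$ with $J(\hat s,s')\le J^*$ for all $s'\in C$. For an arbitrary profile $s$, take $s'=(1-\delta)s+\delta s^0$. Nonnegativity of the loss gives $(1-\delta)J(\hat s,s)\le J^*$. ∎

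### Proof of Theorem 1

Enumerate the rational intervals $(\alpha_i,\beta_i)\subset(0,1)$, $i\ge1$. Let $U_i$ count the passages of the belief from strictly below $\alpha_i$ to strictly above $\beta_i$. Define
$$T_\theta=\sum_i2^{-i}(\beta_i-\alpha_i)U_i+\sum_i\mathbf 1\Big\{\inf_k\pi_k(\theta)<2^{-i}\Big\}.$$
Because the inequalities are strict, $T_\theta$ is lower semicontinuous. If $T_\theta<\infty$, then $\pi_k(\theta)$ converges to a positive limit.

Let $\hat s=s$ and $\kappa=\min\{\pi_0,1-\pi_0\}$. Doob's upcrossing inequality gives $(\beta_i-\alpha_i)\mathbb E[U_i]\le1$. If $\tau$ is the first time at which $\pi_k(\theta)<2^{-i}$, then
$$\Pr(\text{type }\theta,\ \tau<\infty)=\mathbb E[\pi_\tau(\theta)\mathbf 1\{\tau<\infty\}]\le2^{-i}.$$
Therefore $\mathbb E^s_{s_\theta}[T_\theta]\le2/\kappa$.

Apply Lemma 1 to the loss $\ell_\theta+\delta T_\theta$. The resulting hypothesis has risk at most $(J^*+4\delta/\kappa)/(1-\delta)$ against every profile. For small $\delta$, this proves property 1. It also makes $T_\theta$ almost surely finite under every $s_\theta$, which proves property 2. ∎

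### Proof of Lemma 2

Let $\tilde Q=\pi_0Q_s+(1-\pi_0)Q_0$. By martingale convergence, $\pi^s_\infty=\Pr(\theta={\rm m}\mid o)$. Hence
$$(1-\pi_0)\,dQ_0=(1-\pi^s_\infty)\,d\tilde Q.$$
This shows that $\{\pi^s_\infty=1\}$ is null. It also shows that $\tilde Q(G\cap\{\pi^s_\infty<1\})=0$ for every null set $G$. Since $Q_s\ll\tilde Q$, we have $\mathbf 1\{\pi^s_\infty<1\}\le\mathbf 1\{o\notin G\}$ almost surely under $P_s$, and (2) follows. ∎

### Proof of Lemma 3

Let $\mathcal M$ be the compact metrizable space of subprobability measures on $\mathcal O$. Fix $K>0$. For Borel $f:\mathcal O\to[0,1]$, $\nu\in\mathcal M$, and $\mathcal N\subset\mathcal M$, put
$$F(f,\nu)=K\int f\,dQ_0+\int(1-f)\,d\nu,\qquad c(\mathcal N)=\inf_f\sup_{\nu\in\mathcal N}F(f,\nu),$$
with $c(\emptyset)=0$. The function $c$ is monotone and at most one. We check the other conditions of Choquet's theorem.

*Step 1: increasing sequences.* Let $\mathcal N_n\uparrow\mathcal N$ and $c_\infty=\lim_nc(\mathcal N_n)$. Choose $f_n$ with $F(f_n,\nu)\le c_\infty+1/n$ on $\mathcal N_n$.

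By weak compactness in $L^2(Q_0)$ and Mazur's lemma, there are finite convex combinations $g_n$ of $f_n,f_{n+1},\dots$ that converge $Q_0$-almost everywhere. They satisfy the same bounds. Define $f=\limsup_ng_n$ at every point.

Bounded convergence for the first term of $F$ and Fatou's lemma for the second give
$$F(f,\nu)\le\liminf_nF(g_n,\nu)\le c_\infty\qquad(\nu\in\mathcal N).$$
Thus $c(\mathcal N)=c_\infty$.

*Step 2: compact sets.* Let $\mathcal K\ne\emptyset$ be compact, with closed convex hull $\bar{\mathcal K}$. The minimax theorem gives $\bar\nu\in\bar{\mathcal K}$ such that
$$c(\mathcal K)\le\inf_{f\text{ continuous}}\max_{\nu\in\bar{\mathcal K}}F(f,\nu)=\inf_{f\text{ continuous}}F(f,\bar\nu)=\inf_{f\text{ Borel}}F(f,\bar\nu).\tag{6}$$
The last equality uses density of continuous functions in $L^1(Q_0+\bar\nu)$.

The measure $\bar\nu$ is the barycenter of a probability measure $m$ on $\mathcal K$. Thus $F(f,\bar\nu)=\int F(f,\nu)\,m(d\nu)$ for every Borel $f$. The last expression in (6) is therefore at most $c(\mathcal K)$, and equality holds throughout.

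If $u>c(\mathcal K)$, some continuous $f$ consequently makes $\{\nu:F(f,\nu)<u\}$ an open neighborhood of $\mathcal K$. The value of $c$ on this neighborhood is at most $u$. So Choquet's theorem applies.

*Step 3: the attack family.* Assume first that $D\le1$, and define
$$\nu_s(B)=\mathbb E_s[D\,\mathbf 1\{o\in B\}].$$
The map $s\mapsto\nu_s$ is Borel, so its range $\mathcal N$ is analytic.

Let $\mathcal K\subset\mathcal N$ be nonempty and compact, with $m$ and $\bar\nu$ as in Step 2. By the Jankov–von Neumann theorem, $m$ is the image of a probability measure $m'$ on $\mathcal S_{\rm m}$. The barycenter $\bar s$ of $m'$ lies in $\mathcal S_{\rm m}$ and satisfies $P_{\bar s}=\int P_s\,m'(ds)$. Hence $\bar\nu=\nu_{\bar s}$.

Take $f=\mathbf 1\{\pi^{\bar s}_\infty=1\}$ in (6). By Lemma 2,
$$c(\mathcal K)\le\mathbb E_{\bar s}[D\,\mathbf 1\{\pi^{\bar s}_\infty<1\}]\le V(D).$$
Choquet's theorem now gives $c(\mathcal N)\le V(D)$ for every $K>0$.

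*Step 4: the null set.* For $K=2^n$, choose $f_n$ with
$$2^n\int f_n\,dQ_0+\sup_s\int(1-f_n)\,d\nu_s\le V(D)+1/n.$$
Then $\sum_n\int f_n\,dQ_0<\infty$, so $G=\{\limsup_nf_n>0\}$ is null. Outside $G$ we have $f_n\to0$. Fatou's lemma gives $\nu_s(\mathcal O\setminus G)\le V(D)$ for every $s$.

For general $D$, apply this to each $\min\{D,n\}/n$, take the union of the null sets, and use monotone convergence. ∎

### Proof of Lemma 4

Choose open sets $G_n\supset G$ with $Q_0(G_n)\le4^{-n}$. Let $\tau_n$ be the first time at which every continuation of the current record lies in $G_n$. Then $\{\tau_n<\infty\}=G_n$. Define
$$E_n=\{\pi_k<1-2^{-n}\text{ for some finite }k\ge\tau_n\}.$$
This is an open set of plays and belief sequences.

Let $\hat s=s$, and let $\sigma$ be the first time $k$ that witnesses $E_n$. Then
$$4^{-n}\ge\Pr(\theta={\rm b},\ \sigma<\infty)=\mathbb E[(1-\pi_\sigma)\mathbf 1\{\sigma<\infty\}]\ge2^{-n}\pi_0P_s(E_n).$$
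Thus the lower semicontinuous function $W=\sum_{n\ge1}\mathbf 1_{E_n}$ has expectation at most $1/\pi_0$ for the informed handler.

Apply Theorem 1 with tolerance $\epsilon/2$, replacing $\ell_{\rm m}$ by $\ell_{\rm m}+\epsilon\pi_0W/2$. The original conclusions are retained, and $W<\infty$ almost surely against every attacker. On $G$, all $\tau_n$ are finite. Hence, almost surely on $G$, for every large $n$ we have $\pi_k^{\hat s}\ge1-2^{-n}$ for all $k\ge\tau_n$. ∎

### Proof of Theorem 2

Let $G$ be the union of the null sets given by Lemma 3 for $D_1,D_2,\dots$. Apply Lemma 4 with the zero loss. Properties 1 and 2 follow from Theorem 1.

Against every attacker, $\pi_\infty^{\hat s}<1$ implies $o\notin G$ almost surely. This gives "$\le$" in (3). The set $\{\pi_\infty^{\hat s}=1\}$ is null, so (2) gives "$\ge$". ∎

### Proof of Theorem 3

*Upper bound.* Let $G$ be the set of records in which the frequency of some finite output word fails to converge to its $\bar Q_0$-probability. By the ergodic theorem for irreducible chains, $G$ is null.

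Fix any attacker and write $\omega_j=(a_j,x_j)$. For a word $w$ of length $n\ge1$, an action $a$, and a state $x'$, the variables
$$\mathbf 1\{\omega_{j-n:j-1}=w,\ a_j=a\}\big(\mathbf 1\{x_j=x'\}-p(x'\mid x_{j-1},a)\big),\qquad j>n,$$
are bounded martingale differences. Almost surely, their averages tend to zero for all of the countably many choices of $(w,a,x')$.

Consider such a play with $o\notin G$, and the empirical measures of its first $k$ shifts. Every weak limit point is shift-invariant, satisfies (4), and has output law $\bar Q_0$. It therefore belongs to $\Lambda$. By compactness, the upper limit of the average damage is at most $g^*$. Lemma 4 applied to $G$ proves the first claim.

*Attainment.* Let $\lambda\in\Lambda$ attain $g^*$. By Birkhoff's theorem, the average damage converges $\lambda$-almost surely to a limit with mean $g^*$. The preceding argument also applies under $\lambda$ and bounds this limit by $g^*$. Hence the limit equals $g^*$ almost surely.

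Choose $x^\circ$ with $\lambda(x_1=x^\circ)>0$. Let $\lambda'$ be the conditional law of $(\omega_2,\omega_3,\dots)$ given $x_1=x^\circ$. The attacker acts benignly until the state first reaches $x^\circ$. She then draws her actions from their successive conditional laws under $\lambda'$. By (4), the continuation has law $\lambda'$, so the average damage tends to $g^*$.

The output law of this continuation is at most $\bar Q_0/\lambda(x_1=x^\circ)$. After any nominally possible finite record, the nominal law of the future outputs is at least $p_{\min}\bar Q_0$, where $p_{\min}>0$ is the smallest entry of $p_0$. Summing over the possible records at the switching time gives $Q_s\ll Q_0$. ∎

### Proof of Theorem 4

The space $\mathcal O$ is Borel isomorphic to a compact metric space, and Assumption 3 supplies the mixture $\bar s$ used in Step 3 above. Hence Lemmas 2 and 3 remain valid. Let $G$ be a null set attaining equality in (2) for all $D_i$.

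*Part 1.* Let $C$ be an event determined by the first $n$ observations, with $Q_0(C)\le\delta$ for some $\delta>0$. We first find a strategy whose density $L$ at horizon $n$ satisfies
$$Q_s(C\cap\{L\le u\})\le2\delta(1+u)\quad\text{for all }s\text{ and }u>0.\tag{7}$$

The set $\mathcal L=\{L_n^s\}\subset L^1(Q_0)$ is closed under countable convex combinations. The function $\Psi(L)=\int_C\log(1+L)\,dQ_0$ is continuous on $\mathcal L$ and takes values in $[0,1]$. Write $L\preceq L'$ if, for some $t\ge0$ and $L''\in\mathcal L$,
$$L'=e^{-t}L+(1-e^{-t})L'',\qquad\Psi(L')\ge\Psi(L)+\delta t.$$
This relation is reflexive and transitive.

For an increasing sequence with steps $t_i$, we have $\sum_it_i\le1/\delta$. Consecutive terms differ by at most $2t_i$ in $L^1$, so the sequence converges. Its limit is a countable convex combination of elements of $\mathcal L$, and it dominates the $i$th term with $t=\sum_{j\ge i}t_j$.

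The Brézis–Browder principle therefore gives $L\in\mathcal L$ such that
$$\Psi(e^{-t}L+(1-e^{-t})L_n^s)<\Psi(L)+\delta t\qquad\text{for all }s\text{ and }t>0.$$
Differentiating at $t=0$ by dominated convergence yields
$$\int_C\frac{L^s_n}{1+L}\,dQ_0\le\delta+\int_C\frac{L}{1+L}\,dQ_0\le2\delta,$$
which implies (7).

Since $G$ is null, there are finite-horizon events with summable $Q_0$-probabilities that cover each point of $G$ infinitely often. Discard an initial segment and group the rest into finite unions $C_j$ with $Q_0(C_j)\le32^{-j}$. Each point of $G$ still lies in infinitely many $C_j$.

Let $n_j$ be a horizon of $C_j$, and let $s_j$ be given by (7) with $\delta=32^{-j}$. By the Borel–Cantelli lemma, for every $s$, almost surely on $G$,
$$L^{s_j}_{n_j}>16^j\quad\text{for infinitely many }j.\tag{8}$$
The mixture $\hat s=\sum_{j\ge1}2^{-j}s_j$ thus has $\sup_kL^{\hat s}_k=\infty$ almost surely on $G$. The event $\{\sup_kL^{\hat s}_k=\infty\}$ is null by Ville's inequality. The choice of $G$ and (2) prove part 1.

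*Part 2.* Fix $j$. Put $N_k=L^{s_j}_{\min\{k,n_j\}}$, using finite versions that remain zero after reaching zero. Let $m_k=\max_{0\le i\le k}\sqrt{N_i}\ge1$, and define
$$M_0=1,\qquad M_k=M_{k-1}+\frac{N_k-N_{k-1}}{2m_{k-1}},\qquad B_k=M_k-\frac{N_k}{2m_k}.$$
Then $B_0=1/2$. Since $N_k=m_k^2$ whenever $m_k>m_{k-1}$,
$$B_k-B_{k-1}=\frac{N_k}{2}\Big(\frac1{m_{k-1}}-\frac1{m_k}\Big)\ge\frac{m_k-m_{k-1}}2.$$
Hence $B_k$ is nondecreasing and
$$m_k/2\le B_k\le M_k\le2B_k.\tag{9}$$

The process $M$ is the likelihood ratio of the following attack. At step $k\le n_j$, with probability $\beta_k=N_{k-1}/(2m_{k-1}M_{k-1})\in[0,1]$, draw the action from its conditional law under $s_j$ given the state history. Otherwise, and at all steps after $n_j$, act benignly. When $\beta_k>0$, the one-step likelihood ratio is $1-\beta_k+\beta_kN_k/N_{k-1}=M_k/M_{k-1}$. At the remaining steps, it equals one and $M$ is unchanged.

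Mix these attacks with weights $2^{-j}$, so that $L_k^{\hat s}=\sum_j2^{-j}M_k^{(j)}$. Each summand is eventually constant in $k$. If $\sum_j2^{-j}B^{(j)}_{n_j}$ is finite, (9) and dominated convergence give a finite limit. If it is infinite, (9) and monotone convergence give $L_k^{\hat s}\to\infty$. By (8) and (9), the second case occurs almost surely on $G$ against every attacker. The conclusion of part 1 follows as before.

*Part 3.* Let $Q_0$ be the fair-coin law on $\Omega=\mathcal O=\{0,1\}^{\mathbb N}$, and let $G$ be a dense $G_\delta$ null set. Take the attack laws $uQ_0+(1-u)\nu$, where $u\in[0,1]$ and $\nu$ is a probability measure carried by $G$. Assumption 3 holds, and $V(\mathbf 1_G)=0$ by Lemma 2.

Every point mass on $G$ is an attack law. A hypothesis with both properties for $D=\mathbf 1_G$ would therefore have $L_k^{\hat s}\to\infty$ at every point of $G$. By Baire's theorem, one of the closed sets $\{L_k^{\hat s}\ge2\text{ for all }k\ge n\}$ would contain a cylinder. On that cylinder, $Q_{\hat s}\ge2Q_0$. This contradicts $Q_{\hat s}\le Q_0$ outside $G$. ∎

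### Proof of Proposition 1

Every finite state history has positive probability under both constant strategies, and the belief depends only on that history. After any history, benign play therefore drives the belief to zero almost surely, and constant attack drives it to one. In round $n=2,3,\dots$, act benignly until $\pi_k<1/n$, and then attack until $\pi_k>1-1/n$. Every round ends almost surely. ∎

### Proof of Proposition 2

Let $s$ attack at step $k$ independently with probability $w_k=1/k$. It attacks infinitely often almost surely. The sum in (5) has finite expectation, so $\pi^s_\infty<1$ almost surely. Lemma 2 gives $Q_s(G)=0$. By Fubini's theorem, some realized schedule contains infinitely many attacks and avoids $G$ almost surely.

Now consider any strategy. Almost surely on the event that this schedule is played, the averages of $h_j$ over its attack times have lower limit at least $1/16$, by the martingale strong law. Under $Q_0$, these averages tend to zero. Thus the record lies in a fixed null set, and Lemma 2 gives $V(D)=0$. ∎

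### Proof of Proposition 3

The output is $(t_k,u_k)\in\{0,1\}^2$, and the sender observes nothing. An action selects $t_k$ and either sets $u_k$ or leaves it to a fair coin. The benign strategies are those that never set $u_k$, and $\mathcal S_{\rm m}=\mathcal S$.

Partition $\mathbb N$ into infinite sets $I_1,I_2,\dots$, and put
$$H=\Big\{(t,u):u_i=\lim_{k\to\infty,\ k\in I_i}t_k\text{ for every }i\Big\}.$$
Under a benign strategy, $u$ is a fair-coin sequence independent of $t$. So $H$ has probability zero, and Lemma 2 applied to each profile proves the first claim.

Fix a hypothesis, and suppose that $\sup_k\pi_k<1$ with positive probability under every benign strategy. The sets
$$T_n=\Big\{t:\ \sup_k\pi_k(t,u)\le1-1/n\text{ for some }u\Big\}$$
are closed, being projections of compact sets, and they cover $\{0,1\}^{\mathbb N}$. By Baire's theorem, some $T_n$ contains all extensions of a word $t_{1:m}$.

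Extend this word recursively. Given $t_{1:k}$ with $k\ge m$, let $\xi^k$ be the lexicographically least $u_{1:k}$ along which the belief stays at most $1-1/n$. It exists because $t_{1:k}$ extends to a point of $T_n$. If $k+1\in I_i$ with $i\le k$, set $t_{k+1}=\xi^k_i$. Otherwise set $t_{k+1}=0$.

The first $k$ symbols of $\xi^{k+1}$ are a candidate for $\xi^k$. Hence, for each $i$, the words $\xi^k_{1:i}$ are lexicographically nondecreasing in $k$ and eventually constant. Let $u$ be their limit. Then $(t,u)\in H$, and the belief never exceeds $1-1/n$ along this record. The attacker can produce it by setting every output. ∎

## REFERENCES

[1] H. Sasahara and H. Sandberg, "Asymptotic security by model-based incident handlers for Markov decision processes," arXiv:2103.13121, 2021.

[2] H. Sasahara and H. Sandberg, "Asymptotic security using Bayesian defense mechanism with application to cyber deception," *IEEE Trans. Autom. Control*, 2024.

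[3] C.-Z. Bai, F. Pasqualetti, and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," *Automatica*, vol. 82, 2017.

[4] E. D. Santi, G. Chen, D. Gündüz, and A. Cohen, "Covert adversarial actuators in finite MDPs," in *Proc. IEEE ISIT*, 2025.

[5] E. D. Santi, G. Chen, and D. Gündüz, "A square-root law for covert control of Markov decision processes," arXiv:2612.48345.

[6] R. H. Berk, "Limiting behavior of posterior distributions when the model is incorrect," *Ann. Math. Statist.*, vol. 37, 1966.

[7] P. J. Huber and V. Strassen, "Minimax tests and the Neyman–Pearson lemma for capacities," *Ann. Statist.*, vol. 1, 1973.

[8] L. A. Levin, "Uniform tests of randomness," *Soviet Math. Dokl.*, vol. 17, 1976.

[9] A. Sandroni, "The reproducible properties of correct forecasts," *Int. J. Game Theory*, vol. 32, 2003.

[10] W. Olszewski and A. Sandroni, "A nonmanipulable test," *Ann. Statist.*, vol. 37, 2009.

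[11] N. Lev, R. Peled, and Y. Peres, "Separating signal from noise," arXiv:1312.6843.

[12] C. Dellacherie and P.-A. Meyer, *Probabilities and Potential C*. North-Holland, 1988.

[13] R. Bell and T. M. Cover, "Game-theoretic optimal portfolios," *Management Sci.*, vol. 34, 1988.

[14] A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin, and V. Vovk, "Insuring against loss of evidence in game-theoretic probability," *Statist. Probab. Lett.*, vol. 81, 2011.

[15] Z. Zahorski, "Über die Menge der Punkte in welchen die Ableitung unendlich ist," *Tôhoku Math. J.*, vol. 48, 1941.

[16] E. B. Dynkin and A. A. Yushkevich, *Controlled Markov Processes*. Springer, 1979.

[17] K. Fan, "A minimax inequality and applications," in *Inequalities III*. Academic Press, 1972.

[18] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[19] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

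[20] H. Brézis and F. E. Browder, "A general principle on ordered sets in nonlinear functional analysis," *Adv. Math.*, vol. 21, 1976.
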